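\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cK{\mathcal K}
\newcommand\cL{\mathcal L}
\newcommand\C{\mathbb C}
\newcommand\R{\mathbb R}
\newcommand\rH{\mathrm H}
\newcommand\rS{\mathrm S}
\newcommand\e{\mathbf e}
\newcommand\uu{\mathbf u}
\newcommand\w{\mathbf w}
\newcommand\x{\mathbf x}
\newcommand\z{\mathbf z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{The Collatz-Wielandt quotients without strict positivity}
\author{Claude}
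\date{Autonomous unpublished manuscript}

\begin{abstract}
Friedland showed that the Collatz-Wielandt quotient of two completely positive
operators $\cA,\cB$ can be approximated in polynomial time if the Choi matrix
of $\cB$ is positive definite. We prove this under a much weaker assumption,
for both versions of the quotient. Our theorem covers all pairs given by Kraus
operators of rank one, all pairs subject to partial dephasing, and all pairs
for which the Choi matrix of $\cA+\cB$ has bounded corank. For Kraus operators
of rank two, approximation within any constant factor is PosSLP-hard. We also
find the sharp rank inequality for minimal weak optimal solutions, which
corrects a statement of Friedland.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Collatz-Wielandt quotient, completely positive
operators, entanglement breaking operators, semidefinite programming, PosSLP.

\noindent\textbf{2020 Mathematics Subject Classification.}
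15A22, 15B48, 68Q17, 81P47, 90C22.

\section{Introduction}\label{sec:intro}
The Perron-Frobenius eigenvalue of a nonnegative square matrix $A$ is the
infimum of all $t$ for which $A\x\le t\x$ has a positive solution
\cite{Col42,Wie50}. The inequality $A\x\le tB\x$, with two rectangular
matrices, occurs in von Neumann's model of an expanding economy
\cite{vN45,Gal56} and in power control for wireless networks \cite{Avi13}.
Friedland \cite{Fri20} studied it for operators between two cones, and in
particular for completely positive operators.

We use his notation. The sets $\rH_n\supset\rH_{+,n}\supset\rH_{+,1,n}$ consist
of the Hermitian, the positive semidefinite and the density matrices of order
$n$, and $\langle X,Z\rangle=\tr XZ$. A linear operator $\cC:\rH_n\to\rH_m$ is
\emph{nonnegative} if $\cC(\rH_{+,n})\subseteq\rH_{+,m}$. We write
$\cD\preceq\cC$ if $\cC-\cD$ is nonnegative. The main examples are the
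completely positive operators, or CP-operators,
\[\cC(X)=\sum_j T_jXT_j^*,\qquad T_j\in\C^{m\times n}.\]
The span of the Kraus operators $T_j$ is the \emph{Kraus space} of $\cC$. It is
identified with the range of the Choi matrix $[\cC(\e_a\e_b^*)]_{a,b=1}^n$
\cite{Cho75}. For nonnegative $\cA,\cB:\rH_n\to\rH_m$ let
\begin{gather*}
r(\cA,\cB,X)=\inf\{t\ge0:\ \cA(X)\preceq t\cB(X)\}\in[0,\infty],\\
\rho(\cA,\cB)=\inf_{X\succ0}r(\cA,\cB,X),\qquad
\hat\rho(\cA,\cB)=\inf_{X\in\rH_{+,n}\setminus\{0\}}r(\cA,\cB,X).
\end{gather*}
These are the \emph{Collatz-Wielandt quotient} and the \emph{weak
Collatz-Wielandt quotient}.

For a pair of nonnegative matrices both quotients can be approximated by linear
programming \cite[\S4]{Fri20}. For CP-operators, Theorem 8.4 of \cite{Fri20}
gives a polynomial time approximation with relative error $\varepsilon$,
provided that $\cB$ is \emph{$\delta$-positive}. This means that the Choi
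matrix of $\cB$ is at least $\delta I_{mn}$, where $\delta>0$. Thus $\cB$ must
have $mn$ linearly independent Kraus operators, and then $\rho=\hat\rho$. The
interior point methods of \cite{BE93,NN95} also work under regularity
assumptions on the denominator. Without such assumptions, bisection in $t$
leads to exact semidefinite feasibility. Porkolab and Khachiyan \cite{PK97}
solve this problem in time $(m+n)^{O(\min(m,n)^2)}$ times a polynomial in the
bit size. Tang and Lim \cite{TL26} recently solved it in expected polynomial
time for randomly perturbed data. Perturbation is not available here, since the
quotients are discontinuous \cite[Lemma 7.3]{Fri20}.

Our purpose is to obtain a worst case polynomial algorithm for degenerate
pairs. We compare $\cA+\cB$ with an operator of the form
\begin{equation}\label{EB}
\cD(X)=\sum_{i=1}^N\langle F_i,X\rangle G_i,\qquad
F_i\in\rH_{+,n},\quad G_i\in\rH_{+,m}.
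\end{equation}
Such operators are called \emph{entanglement breaking}. They are the
CP-operators that can be written with Kraus operators of rank one \cite{HSR03}.
Call a pair of subspaces $U\subseteq\C^m$, $V\subseteq\C^n$ a \emph{zero block}
of a nonnegative operator $\cC$ if $\z^*\cC(\x\x^*)\z=0$ for all $\z\in U$ and
$\x\in V$.

Our main result, Theorem \ref{main}, is as follows. Suppose that we are given
$\cD\preceq\cA+\cB$ of the form \eqref{EB}, such that each zero block of $\cD$
with both dimensions greater than $d$ is a zero block of $\cA+\cB$. Then both
quotients can be approximated with relative error $\varepsilon$ in time
\[(m+n)^{O(d^2)}L^{O(1)},\]
where $L$ is the bit size of the data, including $\varepsilon$. The values $0$
and $\infty$ are recognized exactly, and $\cA,\cB$ need only be nonnegative.

Friedland's theorem is the case $\cD(X)=\delta(\tr X)I_m$, $d=0$. The bound
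that follows from \cite{PK97} is the case $\cD=0$, $d=\min(m,n)$. Other choices
of $\cD$ give polynomial time for the following classes, in which $m$ and $n$
are unrestricted and $\hat\rho<\rho$ can occur:
\begin{enumerate}
\item all pairs of operators given in the form \eqref{EB}, and all CP-pairs
for which the Kraus space of $\cA+\cB$ is spanned by given rank one matrices;
\item arbitrary CP-pairs followed by any positive amount of dephasing;
\item all CP-pairs for which the Choi matrix of $\cA+\cB$ has bounded corank.
\end{enumerate}
The first class contains both the pairs of nonnegative matrices and the
$\delta$-positive pairs. The proof rests on a rounding theorem: a sufficiently
accurate approximate solution of $\cA(X)\preceq t\cB(X)$ yields an exact
solution for a slightly larger $t$.

We next show that rank one cannot be replaced by rank two, unless PosSLP is
solvable in polynomial time. PosSLP asks whether the integer computed by a
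straight-line program is positive \cite{ABKM09}, and no polynomial algorithm
for it is known. Tarasov and Vyalyi \cite{TV08} reduced it to exact
semidefinite feasibility. We reduce it to the approximation of either quotient
within any constant factor.

Our last result concerns a minimal weak optimal solution $Y$ of rank $\ell$.
Theorem 9.1 of \cite{Fri20} shows that $\ell\le m$. Its part (5) states that
$Y$ can be chosen so that $W=(\hat\rho\cB-\cA)(Y)$ has rank at most $m-\ell$.
This part is false. We prove that the correct inequality is
$\ell^2+(\rank W)^2\le m^2$, and that all ranks allowed by it occur.

Section \ref{sec:prelim} collects the tools, and Section \ref{sec:round} proves
the rounding theorem. Section \ref{sec:approx} contains the main theorem and
its corollaries. Section \ref{sec:hard} treats Kraus operators of rank two, and
Section \ref{sec:min} treats minimal weak optimal solutions.

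\section{Preliminary results}\label{sec:prelim}
Let $[N]=\{1,\ldots,N\}$. We write $\|\cdot\|$ for the Euclidean and the
operator norm, $P_V$ for the orthogonal projection on $V$, $X|_V$ for the
restriction of the Hermitian form $X$ to $V$, and $\cC^\vee$ for the adjoint of
$\cC$. Let $\rS(V)$ be the space of Hermitian matrices with range in $V$. If
$\cC$ is nonnegative and $X\succeq0$, then $\ker\cC(X)$ depends only on
$\range X$, and it shrinks as this range grows. The pair $(U,V)$ is a zero
block of $\cC$ if and only if $U\subseteq\ker\cC(P_V)$, or equivalently
$V\subseteq\ker\cC^\vee(P_U)$. We use the minimax theorem for a bilinear
function on two convex sets, one of which is compact \cite{Sio58}.

Throughout, $\cA,\cB:\rH_n\to\rH_m$ are nonnegative. Set
\[\cC=\cA+\cB,\qquad \cL_s=s\cB-(1-s)\cA,\qquad
v(s)=\max_{X\in\rH_{+,1,n}}\lambda_{\min}(\cL_s(X)),\qquad s\in[0,1].\]
Note that $\cL_{s+h}=\cL_s+h\cC$. Multiplying $\cA$ and $\cB$ by the same
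positive number does not change the quotients. So in Sections
\ref{sec:prelim}--\ref{sec:approx} we assume that $\cC(I_n)\preceq I_m$.

Part (4) of the next lemma is the analog of the duality for von Neumann's model
\cite{Gal56}. See \cite{IV26} for a related minimax theorem for self-dual
cones.

\begin{lemma}\label{basic} Let $s\in[0,1]$.
\begin{enumerate}
\item If $\pm X\preceq X'$ then $\pm\cL_s(X)\preceq\cC(X')$. In particular,
$\|\cL_s(X)\|\le\|X\|$.
\item If $X\succeq0$ then
$|\uu^*\cL_s(X)\w|^2\le(\uu^*\cC(X)\uu)(\w^*\cC(X)\w)$. In particular,
$\ker\cC(X)\subseteq\ker\cL_s(X)$.
\item The function $v$ is continuous and nondecreasing, and $v(1)\ge0$. If
$\hat s=\min\{s:v(s)\ge0\}$ then $\hat\rho(\cA,\cB)=\hat s/(1-\hat s)$.
\item If $\cC(I_n)\succ0$ then $\rho(\cA,\cB)=1/\hat\rho(\cB^\vee,\cA^\vee)$.
\end{enumerate}
Here $1/0=\infty$ and $1/\infty=0$.
\end{lemma}
\begin{proof}
\emph{(1)} We have $\pm\cL_s(X)\preceq s\cB(X')+(1-s)\cA(X')\preceq\cC(X')$.
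For the norm bound take $X'=\|X\|I_n$.

\noindent\emph{(2)} As $\pm\cL_s(X)\preceq\cC(X)$, we can write
$\cL_s(X)=\cC(X)^{1/2}K\cC(X)^{1/2}$ with $\|K\|\le1$.

\noindent\emph{(3)} The properties of $v$ are clear. For $s<1$ the inequality
$\cL_s(X)\succeq0$ means that $r(\cA,\cB,X)\le s/(1-s)$.

\noindent\emph{(4)} Let $0<t<\infty$. By the minimax theorem exactly one of the
following holds: $(t\cB-\cA)(X)\succ0$ for some $X\in\rH_{+,1,n}$, or
$t\cB^\vee(Z)\preceq\cA^\vee(Z)$ for some $Z\in\rH_{+,1,m}$. In the first case
$X$ can be taken positive definite, so $\rho(\cA,\cB)\le t$. Hence
$t<\rho(\cA,\cB)$ implies $\hat\rho(\cB^\vee,\cA^\vee)\le1/t$.

If $t>\rho(\cA,\cB)$, then $\cL_{s'}(X)\succeq0$ for some $X\succ0$ and
$s'<s=t/(1+t)$. So $\cL_s(X)\succeq(s-s')\cC(X)\succ0$, the first case holds,
and $\hat\rho(\cB^\vee,\cA^\vee)\ge1/t$. Now let $t$ tend to $\rho(\cA,\cB)$.
\end{proof}

A matrix or an operator is \emph{rational} if its entries are Gaussian
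rationals. The following estimate is of the kind used in \cite{PK97}.

\begin{lemma}\label{gap}
Let $M(y,\xi)\in\rH_p$ be a rational affine function of
$(y,\xi)\in\R\times\R^\nu$, of bit size $b$. Let $\omega$ be the infimum or the
supremum of $y$ subject to $M(y,\xi)\succeq0$. If $\omega$ is finite and
nonzero then $\log_2(1/|\omega|)\le(p+1)^{O(\nu+1)}b^{O(1)}$.
\end{lemma}
\begin{proof}
We use quantifier elimination \cite[Theorem 14.16]{BPR06}. Consider a formula
with $\nu$ existential quantifiers and one free variable, whose polynomials
have degree at most $p$ and integer coefficients of bit length at most $b'$. It
is equivalent to a quantifier free formula whose polynomials have integer
coefficients of bit length at most $b'(p+1)^{O(\nu+1)}$.

Now $M\succeq0$ if and only if all coefficients of $\det(\lambda I_p+M)$ are
nonnegative. After clearing denominators these are polynomials in $(y,\xi)$ as
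above, with $b'=b^{O(1)}$. Eliminate $\xi$. As $\omega$ is a boundary point of
the resulting subset of $\R$, it is a root of a nonzero polynomial in the new
formula. Cauchy's lower bound for nonzero roots gives the claim.
\end{proof}

A system of linear matrix inequalities and linear equations is a single block
diagonal inequality, so the lemma applies to such systems as well.

\begin{definition}\label{minorant}
Let $d\ge0$ be an integer. An operator \eqref{EB} with rational $F_i,G_i$ is a
\emph{$d$-minorant} of $(\cA,\cB)$ if $\cD\preceq\cA+\cB$, and each zero block
$(U,V)$ of $\cD$ with $\dim U>d$ and $\dim V>d$ is a zero block of $\cA+\cB$.
\end{definition}

From here to Theorem \ref{main} we fix rational $\cA,\cB$, a $d$-minorant $\cD$
and a rational $\varepsilon\in(0,1)$. Let $L$ be the total bit size of
$\cA,\cB,\varepsilon$ and all $F_i,G_i$. We may assume that $N\ge1$ and
$\tr F_i=1$, since a zero term can be written with $F_i=I_n/n$ and $G_i=0$.

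A rational number, matrix or basis is called \emph{tame} if its bit size is at
most $(m+n)^{O(d^2)}L^{O(1)}$. When a statement below produces a tame number
from tame data, the implied constants depend only on those of the data. We
compose such statements a bounded number of times. Hence all constants are
absolute, and each small tame threshold can be taken to depend only on
$m,n,d,L$. We shall apply Lemma \ref{gap} to tame systems of order $O(m+n)$ in
$O(d^2)$ variables. For these, a finite nonzero optimal value has a positive
tame lower bound on its modulus.

For $J\subseteq[N]$ set
\[V_J=\ker\sum_{i\in J}F_i,\qquad U_J=\ker\sum_{i\notin J}G_i.\]

\begin{lemma}\label{flats} These subspaces have the following properties.
\begin{enumerate}
\item Each $(U_J,V_J)$ is a zero block of $\cD$. Each zero block $(U,V)$ of
$\cD$ satisfies $U\subseteq U_J$ and $V\subseteq V_J$ for some $J$.
\item All $U_J,V_J$ have rational bases of bit size $L^{O(1)}$. There is a
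rational $\gamma\in(0,1]$ of bit size $L^{O(1)}$ such that for all $J$
\[\sum_{i\in J}F_i\succeq\gamma(I_n-P_{V_J}),\qquad
\sum_{i\notin J}G_i\succeq\gamma(I_m-P_{U_J}).\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1)} The pair $(U,V)$ is a zero block of $\cD$ if and only if for each
$i$ we have $F_iV=0$ or $G_iU=0$. Take $J=\{i:F_iV=0\}$.

\noindent\emph{(2)} All the sums have bit size $L^{O(1)}$, and Cramer's rule
gives the bases. After clearing denominators, the eigenvalues of such a sum are
at most $2^{L^{O(1)}}$, and the product of the nonzero ones is a positive
integer. This bounds each nonzero eigenvalue from below.
\end{proof}

\section{Rounding of approximate solutions}\label{sec:round}
We first show how to remove the error of an approximate solution from a
subspace of small dimension.

\begin{lemma}\label{corner}
Let $U\subseteq\C^m$ have a tame basis, with $1\le\dim U\le d$, and let
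$Q=I_m-P_U$. Let $s\ge0$ and $h,\theta\in(0,1]$ be tame, with $s+h\le1$. Then
there is a tame $\eta>0$ with the following property. If $Y\in\rH_{+,1,n}$ and
$\cL_s(Y)\succeq-\eta I_m$, then some $X\in\rH_{+,n}\setminus\{0\}$ satisfies
\[\|X-Y\|\le\theta,\qquad \cL_{s+h}(X)\succeq-\theta Q.\]
\end{lemma}
\begin{proof}
Let
\begin{gather*}
S=\{X\in\rH_{+,1,n}:\ \cL_s(X)|_U\succeq0\},\\
U'=\{\uu\in U:\ \cC(X)\uu=0\text{ for all }X\in S\},\qquad R=P_U-P_{U'}.
\end{gather*}
The set $S$ is compact and convex.

\emph{Step 1. There is a tame $\mu\in(0,1]$ such that, if $S\ne\emptyset$, some
$Y_0\in S$ satisfies $\cC(Y_0)|_U\succeq\mu R|_U$.}

We may assume that $S\ne\emptyset$ and $R\ne0$. Let $j=\dim U'+1$, and let
$\phi(X)$ be the sum of the $j$ smallest eigenvalues of $\cC(X)|_U$. For
$X\in S$ this is the smallest eigenvalue of $\cC(X)|_{\range R}$. An average of
finitely many points of $S$ satisfies $U\cap\ker\cC(X)=U'$. Hence
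$\omega=\max_S\phi>0$. By Ky Fan's principle, $\phi(X)$ is the minimum of
$\langle\Pi,\cC(X)\rangle$ subject to
\begin{equation}\label{Pi}
\Pi\in\rS(U),\qquad0\preceq\Pi\preceq P_U,\qquad\tr\Pi=j.
\end{equation}
For $X\in\rH_{+,1,n}$, the infimum of $\langle Z,\cL_s(X)\rangle$ over
$0\preceq Z\in\rS(U)$ is $0$ if $X\in S$, and $-\infty$ otherwise. The minimax
theorem gives
\[\omega=\inf\{y:\ \cC^\vee(\Pi)+\cL_s^\vee(Z)\preceq yI_n,\quad
0\preceq Z\in\rS(U),\quad\Pi\text{ satisfies }\eqref{Pi}\}.\]
This is a tame system in at most $2d^2+1$ variables, and Lemma \ref{gap} yields
$\mu$.

Set $\beta=\theta h^2\mu/14$.

\emph{Step 2. There is a tame $\eta\in(0,\beta]$ such that each $Y$ as in the
lemma is within distance $\beta$ of a point $Y'\in S$.}

Suppose that no point of $S$ is within distance $\beta$ of $Y$. Then there is a
tame $G\in\rH_n$ with $\langle G,Y\rangle\ge0$ and $\langle G,X\rangle<0$ for
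all $X\in S$. Indeed, if $S=\emptyset$ take $G=0$. Otherwise the separation
theorem gives $G'\in\rH_n$ of trace norm one with
$\langle G',Y-X\rangle\ge\beta$ for $X\in S$. Take for $G$ a rational
approximation, within $\beta/4$, of $G'-(\langle G',Y\rangle-\beta/2)I_n$.

It follows that
\[\omega'=\max_{X\in\rH_{+,1,n}}
\min\{\lambda_{\min}(\cL_s(X)|_U),\ \langle G,X\rangle\}\]
satisfies $-\eta\le\omega'<0$. By the minimax theorem
\[\omega'=\min\{y:\ \cL_s^\vee(Z)+cG\preceq yI_n,\quad0\preceq Z\in\rS(U),\quad
c\ge0,\quad\tr Z+c=1\}.\]
This system has at most $d^2+2$ variables, and the bound on its bit size does
not depend on $Y$ or $\eta$. For a small enough tame $\eta$ we contradict Lemma
\ref{gap}.

\emph{Step 3. Construction of $X$.}

By Step 2 we have $S\ne\emptyset$, and Lemma \ref{basic}(1) gives
$\cL_{s+h}(Y')\succeq\cL_s(Y')\succeq-2\beta I_m$. By Lemma \ref{basic}(2) the
matrix $\cL_{s+h}(Y')$ annihilates $U'$. Therefore
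\begin{equation}\label{first}
\cL_{s+h}(Y')\succeq-2\beta(R+Q).
\end{equation}
Let $\z=\uu+\w$ with $\uu\in U$ and $\w\perp U$, and put
$a=(\uu^*\cC(Y_0)\uu)^{1/2}$. We have $Y_0\in S$ and $\cC(Y_0)\preceq I_m$. So
Lemma \ref{basic}(2) gives
\[\z^*\cL_{s+h}(Y_0)\z\ge ha^2-2a\|\w\|-\|\w\|^2
\ge\frac h2a^2-\frac3h\|\w\|^2.\]
As $a^2\ge\mu\z^*R\z$, we obtain
\begin{equation}\label{second}
\cL_{s+h}(Y_0)\succeq\frac{h\mu}2R-\frac3hQ.
\end{equation}
Let $X=Y'+\frac{4\beta}{h\mu}Y_0$. Then
$\|X-Y\|\le\beta+\frac{4\beta}{h\mu}\le\theta$. By \eqref{first} and
\eqref{second},
\[\cL_{s+h}(X)\succeq-\Big(2\beta+\frac{12\beta}{h^2\mu}\Big)Q
\succeq-\theta Q.\qedhere\]
\end{proof}

As in facial reduction \cite{BW81}, we now pass to a face of the cone. The face
is located by a gap among the numbers $\langle F_i,Y\rangle$.

\begin{theorem}\label{round}
Let $s\ge0$ and $h>0$ be tame, with $s+2h\le1$. Then there is a tame $\eta>0$
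such that
\[v(s)\ge-\eta\quad\Longrightarrow\quad v(s+2h)\ge0.\]
\end{theorem}
\begin{proof}
We first choose the constants. For each $J$ with $1\le\dim V_J\le d$ let
\[\omega_J=\max\{y:\ \cL_{s+h}(X)\succeq yI_m,\quad
X\in\rS(V_J)\cap\rH_{+,1,n}\}.\]
By Lemmas \ref{gap} and \ref{flats} there is a tame $\tau_0\in(0,1]$ such that
no $\omega_J$ lies in $[-\tau_0,0)$. The numbers
\[q=\frac{h^2\gamma^2}{16N},\qquad\theta=\frac{h\gamma\tau_0q^N}8\]
are tame, since $N\le L$. Choose a tame $\eta\in(0,\theta]$ for which Lemma
\ref{corner} holds for all $U_J$ with $1\le\dim U_J\le d$. (For $d=0$ one can
take $\tau_0=1$ and $\eta=\theta$.)

Let $Y\in\rH_{+,1,n}$ satisfy $\cL_s(Y)\succeq-\eta I_m$. One of the $N+1$
disjoint intervals $(q^{j+1}\tau_0,q^j\tau_0]$, $0\le j\le N$, contains none of
the $N$ numbers $\langle F_i,Y\rangle$. Denote it by $(q\tau,\tau]$. Then
$\eta\le\theta\le h\gamma\tau/8$. Set
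\[J=\{i:\langle F_i,Y\rangle\le q\tau\},\qquad P=P_{V_J},\qquad Q=I_m-P_{U_J}.\]
Thus $\langle F_i,Y\rangle>\tau$ for $i\notin J$.

The theorem follows if some $X\in\rH_{+,n}\setminus\{0\}$ satisfies
\begin{equation}\label{goal}
\langle F_i,X\rangle\ge\frac\tau4\quad\text{for }i\notin J,\qquad
\cL_{s+h}(X)\succeq-\frac{h\gamma\tau}4Q.
\end{equation}
Indeed, the first condition gives
$\cC(X)\succeq\cD(X)\succeq\frac{\gamma\tau}4Q$, and then the second gives
$\cL_{s+2h}(X)\succeq0$.

Let $P'=I_n-P$, $Y_1=PYP$ and $Y_2=P'YP'$. Lemma \ref{flats}(2) yields
\[\tr Y_2\le\frac{Nq\tau}\gamma=\frac{h^2\gamma\tau}{16}.\]
In particular, $\tr Y_1\ge1/2$. Expanding
$(h^{1/2}P\mp h^{-1/2}P')Y(h^{1/2}P\mp h^{-1/2}P')\succeq0$ we get
$\pm(Y-Y_1-Y_2)\preceq hY_1+h^{-1}Y_2$. Hence
\begin{equation}\label{compress}
\pm(Y-Y_1)\preceq hY_1+\frac{h\gamma\tau}8I_n.
\end{equation}
By Lemma \ref{basic}(1) we have
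$\cL_s(Y)-\cL_s(Y_1)\preceq h\cC(Y_1)+\frac{h\gamma\tau}8I_m$. Therefore
\begin{equation}\label{Y1}
\cL_{s+h}(Y_1)\succeq-\frac{h\gamma\tau}4I_m.
\end{equation}

Assume first that $(U_J,V_J)$ is a zero block of $\cC$. Then $\cC(Y_1)$
annihilates $U_J$, and so does $\cL_{s+h}(Y_1)$. Thus $I_m$ can be replaced by
$Q$ in \eqref{Y1}. For $i\notin J$, \eqref{compress} gives
$\tau<2\langle F_i,Y_1\rangle+\tau/8$. So $X=Y_1$ satisfies \eqref{goal}.

Assume now that $(U_J,V_J)$ is not a zero block of $\cC$. Then both subspaces
are nonzero. By Lemma \ref{flats}(1) and Definition \ref{minorant}, one of them
has dimension at most $d$.

If $\dim V_J\le d$, divide \eqref{Y1} by $\tr Y_1$ to get
$\omega_J\ge-\tau_0$. Hence $\omega_J\ge0$, and $v(s+2h)\ge v(s+h)\ge0$.

If $\dim U_J\le d$, take $X$ from Lemma \ref{corner}. Then
$\langle F_i,X\rangle\ge\tau-\theta$ for $i\notin J$, and
$\cL_{s+h}(X)\succeq-\theta Q$. So \eqref{goal} holds.
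\end{proof}

\section{Polynomial approximation of both quotients}\label{sec:approx}
To control the relative error we need a priori bounds. The iteration in the
next proof is the operator version of \cite[Algorithm 2.4]{Fri20}, and the
lower bound is as in \cite[Lemma 7.4]{Fri20}.

\begin{lemma}\label{bounds}
There is a tame $M\ge1$ such that
$\hat\rho(\cA,\cB)\in\{0,\infty\}\cup[1/M,M]$.
\end{lemma}
\begin{proof}
If $\cA^\vee(I_m)\x=0$ for some $\x\ne0$, then $\cA(\x\x^*)=0$ and
$\hat\rho=0$. Otherwise, taking traces in $\cA(X)\preceq t\cB(X)$ gives
$\hat\rho\ge\lambda_{\min}(\cA^\vee(I_m))/m\ge2^{-L^{O(1)}}$.

For the upper bound let $W_{-1}=\{0\}$ and
\[E_i=\ker\cA^\vee(P_{W_{i-1}}),\qquad W_i=\ker\cB(P_{E_i}),\qquad i\ge0.\]
Then $E_0=\C^n$. Both operations reverse inclusions, so the $E_i$ decrease and
the $W_i$ increase. Let $p$ be the first index with $E_{p+1}=E_p$.

We claim that $E_p$ has a tame basis. For $0\le i<p$ we have $E_{i+1}\ne E_i$,
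and hence $W_i\ne W_{i-1}$. So $\dim W_i\ge i+1$ and $\dim E_{i+1}\ge p-i-1$.
The pair $(W_i,E_{i+1})$ is a zero block of $\cA$ and of $\cB$, and therefore
of $\cD$. Suppose that $p\ge2d+2$, and take $i=p-d-2$. Both dimensions of this
block exceed $d$. So it is contained in a pair $(U_J,V_J)$ which is a zero
block of $\cC$. Then
\[E_{i+1}\subseteq V_J\subseteq\ker\cA^\vee(P_{U_J})
\subseteq\ker\cA^\vee(P_{W_i})=E_{i+1},\]
that is, $E_{p-d-1}=V_J$. Thus, whatever the value of $p$, the space $E_p$ is
reached in at most $2d+1$ steps from a space with a basis of bit size
$L^{O(1)}$.

In each step a projection can be replaced by $TT^*$, where the columns of $T$
are a Gaussian integer basis of its range. Suppose that the entries of a basis
of $E_i$ have at most $b$ bits, where $b\ge L$. By Cramer's rule $E_{i+1}$ has
a basis whose entries have at most $(m+n)^{O(1)}b$ bits. This proves the claim.

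Assume that $r(\cA,\cB,X)<\infty$ for some nonzero $X\succeq0$. If
$\range X\subseteq E_i$, then $\cB(X)$ annihilates $W_i$. Hence so does
$\cA(X)$, and $\range X\subseteq E_{i+1}$. Therefore $E_p\ne\{0\}$. The matrix
$P=P_{E_p}$ is tame, and $\ker\cB(P)=W_p\subseteq\ker\cA(P)$, because
$E_p=E_{p+1}$. If $\cB(P)=0$ then $\hat\rho=0$. Otherwise
$\hat\rho\le r(\cA,\cB,P)\le1/\lambda$, where $\lambda$ is the least positive
eigenvalue of the tame matrix $\cB(P)$. As in Lemma \ref{flats}, $\lambda$ has
a positive tame lower bound.
\end{proof}

\begin{theorem}\label{main}
There is a deterministic algorithm with the following properties. Its input
consists of rational nonnegative operators $\cA,\cB:\rH_n\to\rH_m$, an integer
$d\ge0$, a $d$-minorant of $(\cA,\cB)$, and a rational $\varepsilon\in(0,1)$,
of total bit size $L$. For each of the two numbers
$\varrho=\rho(\cA,\cB)$ and $\varrho=\hat\rho(\cA,\cB)$ it decides whether
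$\varrho=0$, $\varrho=\infty$ or $0<\varrho<\infty$. In the last case it finds
a rational $\tilde\rho$ such that
\[\tilde\rho\le\varrho\le(1+\varepsilon)\tilde\rho.\]
It uses $(m+n)^{O(d^2)}L^{O(1)}$ bit operations.
\end{theorem}
\begin{proof}
We start with $\hat\rho$. By Lemmas \ref{basic}(3) and \ref{bounds},
\begin{equation}\label{srange}
\hat s\in\{0,1\}\cup\Big[\frac1{2M},1-\frac1{2M}\Big].
\end{equation}
Choose a tame $h=2^{-b}\le\varepsilon/(100M)$, and consider the grid of
multiples of $h$ in $[0,1-2h]$. One tame $\eta$ serves in Theorem \ref{round}
for all grid points $s$.

The function $\lambda_{\min}(\cL_s(X))$ is concave and $1$-Lipschitz in $X$. In
its affine hull, $\rH_{+,1,n}$ lies between the Frobenius balls of radii $1/n$
and $1$ centered at $I_n/n$. Hence the ellipsoid method
\cite[Theorem 4.3.13]{GLS88} finds a rational $\tilde v$ with
$|\tilde v-v(s)|\le\eta/2$, in time polynomial in $L$, $b$ and $\log(1/\eta)$.
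If $\tilde v<-\eta/2$ then $v(s)<0$, and we record that $\hat s\ge s$.
Otherwise $v(s)\ge-\eta$, and by Theorem \ref{round} we can record that
$\hat s\le s+2h$.

The first statement is true for $s=0$ and the second for $s=1-2h$. So after
$O(b)$ steps of bisection we have a grid point $a$ with $a\le\hat s\le a+3h$.
If $a\le1/(4M)$ then $\hat s=0$, by \eqref{srange}. If $a+3h\ge1-1/(4M)$ then
$\hat s=1$. Otherwise $\tilde\rho=a/(1-a)$ satisfies
\[1\le\frac{\hat\rho(\cA,\cB)}{\tilde\rho}
\le\Big(1+\frac{3h}a\Big)\Big(1+\frac{3h}{1-a-3h}\Big)
\le(1+12Mh)^2\le1+\varepsilon.\]
As $h$ and $\eta$ are tame, the running time is as claimed.

We turn to $\rho$. Let $\Pi$ be the orthogonal projection on $\ker\cC(I_n)$.
Add the operator $X\mapsto(\tr X)\Pi$ to both $\cB$ and $\cD$. All matrices
$\cA(X),\cB(X)$ of the original pair annihilate $\range\Pi$, so $r(\cA,\cB,X)$
does not change. A zero block of a sum of nonnegative operators is the same as
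a common zero block of the summands. Hence the new $\cD$ is a $d$-minorant of
the new pair. We may therefore assume that $\cC(I_n)\succ0$.

Now $\cD^\vee(Z)=\sum_i\langle G_i,Z\rangle F_i$ is a $d$-minorant of
$(\cB^\vee,\cA^\vee)$. Apply the first part to this pair, after rescaling, and
use Lemma \ref{basic}(4). If the first part returns $\tilde\rho'$, then
$\tilde\rho=1/((1+\varepsilon)\tilde\rho')$ is the required approximation.
\end{proof}

For $0<p\le1$ let $\Delta_p(Z)=(1-p)Z+p\sum_a Z_{aa}\e_a\e_a^*$ be the partial
dephasing channel on $\rH_m$.

\begin{corollary}\label{rankone}
Let $\cA,\cB$ be rational CP-operators. In each of the following cases the
conclusion of Theorem \ref{main} holds with polynomial running time.
\begin{enumerate}
\item $\cA$ and $\cB$ are given in the form \eqref{EB}, with rational
$F_i,G_i$.
\item The Kraus space of $\cA+\cB$ is spanned by given rational matrices of
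rank one.
\item $\cA=\Delta_p\circ\cA_0$ and $\cB=\Delta_p\circ\cB_0$, for given rational
CP-operators $\cA_0,\cB_0$ and a rational $p\in(0,1]$.
\end{enumerate}
\end{corollary}
\begin{proof}
\emph{(1)} The operator $\cA+\cB$ is itself a $0$-minorant.

\noindent\emph{(2)} Let $\cD_0$ have the given matrices as its Kraus operators.
It has the form \eqref{EB}. The Choi matrices of $\cD_0$ and $\cC$ have the
same range. Hence $\cC-\delta\cD_0$ is a CP-operator for a computable rational
$\delta>0$ of polynomial bit size. The pair $(U,V)$ is a zero block of a
CP-operator if and only if $TV\perp U$ for all $T$ in its Kraus space. So
$\delta\cD_0$ is a $0$-minorant.

\noindent\emph{(3)} Let $T$ run over a rational basis of the Kraus space of
$\cA_0+\cB_0$. The Kraus space of $\cC$ is spanned by the matrices $T$ and
$\e_a\e_a^*T$. The latter have rank at most one, and $T=\sum_a\e_a\e_a^*T$. Now
apply part (2).
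\end{proof}

A nonnegative matrix $[a_{ij}]$ corresponds to the operator
$X\mapsto\sum_{i,j}a_{ij}X_{jj}\e_i\e_i^*$, so part (1) includes all pairs of
nonnegative matrices. In the next corollary the input is just the pair and
$\varepsilon$. Its case $k=0$ contains \cite[Theorem 8.4]{Fri20}.

\begin{corollary}\label{corank}
Let $\cA,\cB$ be rational CP-operators, and let $k$ be the corank of the Choi
matrix of $\cA+\cB$. Then a $d$-minorant with $d=\min(k,m,n)$ can be found in
polynomial time. In particular, for bounded $k$ both quotients can be
approximated in polynomial time.
\end{corollary}
\begin{proof}
If $d=\min(m,n)$ take $\cD=0$. Otherwise let $\cK$ be the Kraus space of $\cC$,
so that $\dim\cK^\perp=k$. For $a\in[m]$ let
$E_a=\{T^*\e_a:T\in\cK^\perp\}$. Then $\dim E_a\le k$. Let $\delta>0$ be a
rational lower bound, of polynomial bit size, for the positive eigenvalues of
the Choi matrix of $\cC$. With distances of matrices taken in the Frobenius
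norm,
\[\z^*\cC(\x\x^*)\z=\sum_j|\tr(T_j^*\z\x^*)|^2
\ge\delta\dist(\z\x^*,\cK^\perp)^2
\ge\delta\sum_{a=1}^m|z_a|^2\dist(\x,E_a)^2.\]
The last inequality is obtained by treating each row separately. Thus
\[\cD(X)=\delta\sum_{a=1}^m\langle I_n-P_{E_a},X\rangle\e_a\e_a^*\]
satisfies $\cD\preceq\cC$. If $(U,V)$ is a zero block of $\cD$ with
$U\ne\{0\}$, then $V\subseteq E_a$ for some $a$, and so $\dim V\le k$. Hence
$\cD$ is a $k$-minorant.
\end{proof}

The proof allows $d=\max_a\dim E_a$, which can be bounded even when $k$ grows
with $m$. We do not know whether Corollary \ref{rankone}(1) remains true when
the two operators are given only by their Choi matrices.

\section{Kraus operators of rank two}\label{sec:hard}
An instance of PosSLP is a straight-line program that computes an integer $w$
from the constant $1$ by the operations $+,-,\times$. The question is whether
$w>0$. The idea of using division to create a gap in this problem appears in
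Etessami and Yannakakis \cite{EY10}. We do this with the classical scaled
Newton iteration for the sign, and then represent the resulting number as a
weak Collatz-Wielandt quotient.

\begin{theorem}\label{hard}
Given an instance of PosSLP and an integer $K\ge2$ in binary, one can construct
in polynomial time CP-operators $\cA,\cB$, with rational Kraus operators of
rank at most two, such that
\[1\le\hat\rho(\cA,\cB)\le2\quad\text{if }w>0,\qquad
0<\hat\rho(\cA,\cB)\le1/K\quad\text{if }w\le0.\]
Furthermore $\rho(\cB^\vee,\cA^\vee)=1/\hat\rho(\cA,\cB)$. Hence, for such
pairs, approximating either quotient within any constant factor is PosSLP-hard.
\end{theorem}
\begin{proof}
Replacing $w$ by $2w-1$, we may assume that $w\ne0$. Let the program have $p$
instructions, and let $\mu_j=2^{-2^j}$. Each value $w_i$ of the program
satisfies $|\mu_pw_i|\le1$.

We build a new program, which starts from $1/2$ and may also divide by nonzero
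numbers. Compute $1=1/2+1/2$, and compute the $\mu_j$ by squaring. Compute all
$\mu_pw_i$, using $\mu_pw_iw_j=(\mu_pw_i)(\mu_pw_j)/\mu_p$ for the products.
Then set
\[x_p=\mu_pw,\qquad x_{j-1}=\frac{2\mu_{j-1}x_j}{x_j^2+\mu_j},\qquad
j=p,\ldots,1.\]
If $\mu_j\le|x_j|\le1$ then $2\mu_{j-1}|x_j|\le x_j^2+\mu_j\le2|x_j|$, and so
$\mu_{j-1}\le|x_{j-1}|\le1$. Thus $1/2\le|x_0|\le1$, and $x_0$ has the sign of
$w$.

Let $l$ be the least index with $\mu_l\le1/(2K)$. The map
$x\mapsto2x/(1+x^2)$ preserves the sign and replaces $1-|x|$ by
$(1-|x|)^2/(1+x^2)$. Applying it $l$ times to $x_0$ gives a number $x$ with
$0\le1-|x|\le\mu_l$. Finally let $a=(1+x)/2+\mu_l$. Then
\begin{equation}\label{agap}
1\le a\le5/4\quad\text{if }w>0,\qquad
\mu_l\le a\le3\mu_l/2\quad\text{if }w<0.
\end{equation}
Denote the values of the new program by $a_0=1/2,a_1,\ldots,a_f=a$. For each
$g\ge1$ we have $a_g=a_i\circ a_j$, where $i=i(g)$ and $j=j(g)$ are less than
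$g$, and $\circ\in\{+,-,\times,/\}$. All values satisfy $|a_g|\le2$.

We now construct a pair with $\hat\rho=a^2$. Define linear maps from $\C^3$ to
$\C^2$ by
\[O\x=(x_1,x_3)^\top,\qquad T\x=(x_1,x_2)^\top,\qquad
T_0\x=(x_2-x_1,2x_3-x_1)^\top,\]
where now $\x=(x_1,x_2,x_3)^\top$. For $g\ge1$ let $T_g\x$ be
\[(x_1,x_3-x_2)^\top,\qquad(x_1,x_2-x_3)^\top,\qquad(x_2,x_3)^\top
\qquad\text{or}\qquad(x_3,x_2)^\top,\]
according as $\circ$ is $+$, $-$, $\times$ or $/$. Let $\uu_0=(1,1,a_0)^\top$
and $\uu_g=(1,a_i,a_g)^\top$. Then $\ker T_0=\C\uu_0$ and
$O\uu_g=(1,a_g)^\top$. Checking the four cases, we see that
\begin{equation}\label{gate}
T\x\in\C O\uu_i\ \text{ and }\ T_g\x\in\C O\uu_j
\quad\Longleftrightarrow\quad\x\in\C\uu_g.
\end{equation}
Moreover $T\uu_g=O\uu_i$ and $T_g\uu_g=\kappa_gO\uu_j$, where
$\kappa_g\in\{1,a_i,a_g\}$.

Let $n=3(f+1)$, and let $X_0,\ldots,X_f$ be the diagonal $3\times3$ blocks of
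$X\in\rH_n$. The integer $c=(2/\mu_l)^2$ has $O(\log K)$ bits. Consider the
inequalities
\begin{gather}
T_0X_0T_0^*\preceq0,\qquad TX_gT^*\preceq tc\,OX_{i(g)}O^*,\qquad
T_gX_gT_g^*\preceq tc\,OX_{j(g)}O^*\quad(g\in[f]),\label{sys1}\\
(X_g)_{11}\le tc\,(X_f)_{11}\quad(0\le g<f),\qquad
(X_f)_{33}\le t\,(X_f)_{11}.\label{sys2}
\end{gather}
Let $\cA(X)$ be the direct sum of the left-hand sides, and $t\cB(X)$ the direct
sum of the right-hand sides. Each summand is given by one rational Kraus
operator of rank at most two.

Suppose that a nonzero $X\succeq0$ satisfies these inequalities for some finite
$t$. By \eqref{gate}, \eqref{sys1} and induction on $g$, we have
$X_g=\lambda_g\uu_g\uu_g^*$ with $\lambda_g\ge0$. Not all $\lambda_g$ are zero.
So \eqref{sys2} gives first $\lambda_f>0$, and then $t\ge a^2$. Conversely, let
$t=a^2$. Then $tc\ge4\ge\kappa_g^2$, and $X=\bigoplus_g\uu_g\uu_g^*$ satisfies
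all the inequalities. Hence $\hat\rho(\cA,\cB)=a^2$, and \eqref{agap} gives the
stated bounds.

As $\hat\rho(\cA,\cB)>0$, we have $\cA^\vee(I_m)\succ0$. So Lemma
\ref{basic}(4) applies to the pair $(\cB^\vee,\cA^\vee)$.
\end{proof}

Every pair has the minorant $\cD=0$ with $d=\min(m,n)$. Therefore the running
time in Theorem \ref{main} cannot be made polynomial in $d$ and $L$, unless
PosSLP is solvable in polynomial time.

\section{Minimal weak optimal solutions}\label{sec:min}
A nonzero $Y\succeq0$ is \emph{weak optimal} if
$r(\cA,\cB,Y)=\hat\rho(\cA,\cB)$. It is \emph{minimal} if no weak optimal
matrix has a range strictly contained in $\range Y$. The proof of part (1)
below adapts Pataki's count of the dimensions of faces \cite{Pat98}.

\begin{theorem}\label{ranks} Let $m,n$ be positive integers.
\begin{enumerate}
\item Let $\cA,\cB:\rH_n\to\rH_m$ be nonnegative, with
$\hat\rho=\hat\rho(\cA,\cB)\in(0,\infty)$. Let $Y'$ be minimal weak optimal of
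rank $\ell$. Then there is a weak optimal $Y$ with $\range Y=\range Y'$ such
that $j=\rank(\hat\rho\cB-\cA)(Y)$ satisfies
\begin{equation}\label{pyth}
\ell^2+j^2\le m^2.
\end{equation}
\item Let the integers $\ell\in[n]$ and $j\ge0$ satisfy \eqref{pyth}. Then
there are $\delta$-positive $\cA,\cB:\rH_n\to\rH_m$ with $\hat\rho(\cA,\cB)=1$
which have exactly one weak optimal $Y\in\rH_{+,1,n}$, and this $Y$ satisfies
$\rank Y=\ell$ and $\rank(\cB-\cA)(Y)=j$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(1)} Let $\cL=\hat\rho\cB-\cA$ and $V=\range Y'$. The set
$S=\{X\in\rS(V)\cap\rH_{+,1,n}:\cL(X)\succeq0\}$ is nonempty, compact and
convex. Its points are weak optimal, so by minimality they all have range $V$.
Let $Y$ be an extreme point of $S$, and let $U=\range\cL(Y)$. Consider the
linear map $\Phi:\rS(V)\to\rH_m/\rS(U)$ induced by $\cL$.

If $\dim\ker\Phi\ge2$, then $\ker\Phi$ contains some $X\ne0$ of trace zero. So
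$Y\pm hX\in S$ for small $h>0$, which is impossible. If $\Phi$ is onto, then
$\cL(X)-I_m\in\rS(U)$ for some $X\in\rS(V)$. For small $h>0$ we get
$Y+hX\succeq0$ and $\cL(Y+hX)\succeq hI_m$. Then $r(\cA,\cB,Y+hX)<\hat\rho$,
which is also impossible. Therefore $\ell^2-1\le\rank\Phi\le m^2-j^2-1$.

\noindent\emph{(2)} Note that $j<m$. Let $W=I_j\oplus0\in\rH_m$. The space
$\{Z\in\rH_m:WZW=0,\ \tr Z=0\}$ has dimension $m^2-j^2-1\ge\ell^2-1$. Let
$\psi$ be an injective linear map from the traceless matrices in $\rH_\ell$ to
this space. Let $X_1\in\rH_\ell$ and $X_2\in\rH_{n-\ell}$ be the diagonal
blocks of $X\in\rH_n$, and set
\[\cL(X)=(\tr X_1)W+\psi\Big(X_1-\frac{\tr X_1}\ell I_\ell\Big)-(\tr X_2)I_m.\]
Suppose that $X\in\rH_{+,1,n}$ and $\cL(X)\succeq0$. As
$\langle I_m-W,\cL(X)\rangle=-(m-j)\tr X_2$, both sides are zero. Hence $X_2=0$
and $\cL(X)=W\cL(X)W=W$. Since $\psi$ is injective, $X$ equals
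$Y=\ell^{-1}I_\ell\oplus0$. Conversely, $\cL(Y)=W\succeq0$.

Let $\cA(X)=c(\tr X)I_m$ and $\cB=\cA+\cL$. For large $c$ both Choi matrices
are positive definite. We have shown that $Y$ is the only density matrix with
$r(\cA,\cB,Y)\le1$. Finally $r(\cA,\cB,Y)=1$, because $\cA(Y)=cI_m$,
$\cB(Y)=cI_m+W$ and $W$ is singular.
\end{proof}

Inequality \eqref{pyth} contains two statements of \cite[Theorem 9.1]{Fri20}:
that $\ell\le m$, and that $\cA(Y)=\hat\rho\cB(Y)$ if $\ell=m$. Part (5) of
that theorem asserts that $(\hat\rho\cB-\cA)(Y)$ can be given at least $\ell$
zero eigenvalues. The case $m=3$, $n=\ell=j=2$ of Theorem \ref{ranks}(2) is a
counterexample. The argument in \cite{Fri20} uses that a Hermitian form which
vanishes on $\ker W$ has its range in $\range W$, and this overlooks the
off-diagonal blocks. The number of zero eigenvalues that can be guaranteed is
exactly $m-\lfloor\sqrt{m^2-\ell^2}\rfloor$.

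\end{document}
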